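\documentclass[11pt,a4paper]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newcommand{\A}{{\mathcal A}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\J}{{\mathcal J}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PoA}{\mathrm{PoA}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{example}{Example}[section]

\begin{document}

\title{A Short Proof of the Price of Anarchy Bound for\\ Interval Scheduling Games with One Job per Color}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study interval scheduling games with one job per color. Each of $n$ players places a single weighted job on a common time line, and a machine then covers a maximum-weight set of pairwise disjoint jobs. Every player wants its own job to be covered. Ravindran Vijayalakshmi, Schr\"oder and Tamir proved that the price of anarchy of these games, over pure Nash equilibria, is at most $\max\{2,(n-1)/2\}$, and that this bound is tight for $n\ge 2$.

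We give a short proof of their theorem, for arbitrary lengths and weights. It rests on the fact that any four jobs that fit together on the time line weigh at most twice the profit of any equilibrium. The argument also gives a bound of $2$ when all the jobs fit together. For one job per color and weights equal to lengths, it shows that the worst-case price of anarchy is exactly $5/2$, which answers a question of the same authors.
\vspace{0.2cm}

{\bf keywords:} Interval scheduling, Scheduling games, Price of anarchy.
\end{abstract}

\section{Introduction}

In weighted interval scheduling, a machine receives requests for time intervals and serves a most valuable set of non-overlapping requests. Ravindran Vijayalakshmi, Schr\"oder and Tamir~\cite{RST26} turned this problem into a game by letting the users choose when their requests take place. Their motivation is a wireless base station that can point its beam in only one direction at a time. Requests are called jobs, directions are called colors, and each color belongs to one player.

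Selfish users may crowd their jobs into the same part of the time line, so that the machine serves few of them although there is room for many. The central result of~\cite{RST26} determines how much can be lost in this way when each of the $n$ players has one job: the optimum exceeds the profit of an equilibrium by a factor of at most $2$ for $n\le5$, and at most $(n-1)/2$ for $n\ge 6$. The original proof is a long case analysis. In this paper we derive the theorem from two elementary claims about where a rejected job could move.

\section{Model}

We use the model of~\cite{RST26}, restricted to the class $\G_{single}$ of games with one job per color. A game consists of a time interval $[0,T)$ and a set of jobs $\J=\{1,\ldots,n\}$. Job $j$ has a length $0\le p_j\le T$ and a weight $w_j\ge0$, and some weight is positive. For $Q\subseteq\J$, write $p(Q)=\sum_{j\in Q}p_j$ and $w(Q)=\sum_{j\in Q}w_j$. We say that $Q$ \emph{fits} if $p(Q)\le T$.

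Each job is a player. In a \emph{profile} $\sigma$, job $j$ occupies an interval $[s_j,s_j+p_j)\subseteq[0,T)$ of its choice. A set of jobs is \emph{compatible} in $\sigma$ if its intervals are pairwise disjoint. Thus every compatible set fits. The machine \emph{covers} a compatible set of maximum weight, and this weight is the \emph{profit} $\val(\sigma)$. A job of length $0$ occupies the empty interval and is always covered. In~\cite{RST26} ties are resolved in favor of the lexicographically smallest set. Our upper bounds hold for every tie-breaking rule.

The utility of job $j$ is $w_j$ if it is covered, and $0$ otherwise. A profile is a (pure) \emph{Nash equilibrium} (NE) if no job can raise its utility by moving while the others stay in place. Let $\OPT$ be the largest profit of any profile. The \emph{price of anarchy} $\PoA(G)$ of a game $G$ is the largest ratio $\OPT/\val(\sigma)$ over its equilibria $\sigma$. For a class of games it is the supremum over the games in the class. We denote by $\G_{prop}$ the class of games in which $w_j=p_j$ for all $j$.

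\begin{example}[\cite{RST26}]\label{ex:two}
Let $T=2$, and place $n\ge2$ jobs of length $1$ and weight $1$ in $[\frac12,\frac32)$. Wherever one job moves, it still overlaps all the others, and with lexicographic tie-breaking the machine keeps covering job $1$. The profile is therefore an NE of profit $1$, whereas $\OPT=2$.
\end{example}

\subsection{Our Results}

Our main contribution is a short, self-contained proof of Theorem~\ref{th:poa}, which is Theorem~5.4 of~\cite{RST26}: every $G\in\G_{single}$ satisfies $\PoA(G)\le\max\{2,(n-1)/2\}$. Along the way we get $\PoA(G)\le2$ whenever $\J$ fits, a case for which the analysis in~\cite{RST26} gives roughly $1+n/4$. For completeness, Theorem~\ref{th:tight} recalls the matching instances of~\cite{RST26}, which use lexicographic tie-breaking.

We then apply the same two claims to $\G_{prop}\cap\G_{single}$. For this class, \cite[Theorem~5.10]{RST26} gives an upper bound of $3$, and its tightness is left open there. Theorem~\ref{th:prop} shows that the exact value is $5/2$.

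\subsection{Related Literature}

The machine's problem is classical; see~\cite{KT06} for its solution and~\cite{KLPS07} for a survey. The study of the price of anarchy goes back to~\cite{KP99}. A different interval scheduling game, in which the players control the machines, is analyzed in~\cite{HHT19}.

The only earlier proof of Theorem~\ref{th:poa} that we know is the one in~\cite{RST26}. It first treats optima with two and with three jobs. If all the jobs fit, it counts the uncovered jobs, bounds their weights in pairs, and goes through the residues of $n$ modulo $4$. Otherwise, it derives inequalities among the largest weights in the optimum, and branches on these weights and on which of the four heaviest jobs are covered.

We keep several ideas from that work: separating the case in which all jobs fit, looking at the four heaviest jobs, and moving a short job to one side of another job (Claim~\ref{cl:side}). Our Claim~\ref{cl:windows} extends \cite[Claim~5.6]{RST26}, which charges two uncovered jobs to a prefix and a suffix of the schedule, and it is related to the left-to-right scan in the proof of \cite[Theorem~5.10]{RST26}. More generally, charging a rejected item to the chosen items that block it is standard in the analysis of local search; see, e.g.,~\cite{AH98}.

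The simplification comes from two changes. First, Claim~\ref{cl:windows} applies to any number of uncovered jobs and to any subset of the covered ones, so one inequality serves both parts of the proof. Second, we bound only the \emph{total} weight of the four heaviest jobs, and we pair them up by length. No case distinction on their weights is then needed.

\section{One Job per Color}

\begin{theorem}[\cite{RST26}]\label{th:poa}
Every game $G\in\G_{single}$ with $n$ jobs satisfies
\[
\PoA(G)\le\max\Big\{2,\frac{n-1}{2}\Big\}.
\]
That is, the bound is $2$ for $n\le5$ and $(n-1)/2$ for $n\ge6$.
\end{theorem}

\begin{proof}
Fix an NE $\sigma$, let $\A$ be its set of covered jobs, and let $V=w(\A)$. All positions below are those of $\sigma$. Every compatible set, and in particular every single job, weighs at most $V$.

Suppose that an uncovered job $j$ can be placed so that it avoids a compatible set $R$ of other jobs. Then
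\begin{equation}\label{eq:stable}
w_j+w(R)\le V .
\end{equation}
Otherwise $w_j>0$, and after this move the machine can earn more than $V$. Since only $j$ has moved, the machine must cover $j$ to do so, and $\sigma$ is not an NE. We apply~\eqref{eq:stable} in two ways.

\begin{claim}\label{cl:side}
If $j$ is uncovered, $x\ne j$ is any job, and $2p_j+p_x\le T$, then $w_j+w_x\le V$.
\end{claim}
\begin{proof}
The time before $x$ or the time after $x$ has length at least $(T-p_x)/2\ge p_j$. Apply~\eqref{eq:stable} with $R=\{x\}$.
\end{proof}

\begin{claim}\label{cl:windows}
Let $S\subseteq\A$, and let $j_1,\ldots,j_k$ be uncovered jobs, not necessarily distinct, with $p(S)+\sum_{i=1}^k p_{j_i}\le T$. Then
\[
\sum_{i=1}^k w_{j_i}\le w(S)+k\big(V-w(S)\big).
\]
\end{claim}
\begin{proof}
Call a time \emph{free} if no job of $S$ occupies it. There are $T-p(S)$ units of free time, so for $0\le i\le k$ there is an earliest $t_i\in[0,T]$ such that $[0,t_i)$ contains $p_{j_1}+\dots+p_{j_i}$ units of free time. Let $S_i$ be the set of jobs of $S$ that meet the window $[t_{i-1},t_i)$. By minimality, no $t_i$ lies strictly inside a job of $S$, so the sets $S_1,\ldots,S_k$ are disjoint. The $i$-th window is long enough for $j_i$, so~\eqref{eq:stable} with $R=S\setminus S_i$ gives $w_{j_i}\le w(S_i)+V-w(S)$. Sum over $i$.
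\end{proof}

If a set $Q$ fits and has exactly $k$ uncovered jobs, then Claim~\ref{cl:windows} with $S=Q\cap\A$ gives $w(Q)\le 2w(S)+k(V-w(S))$, that is,
\begin{equation}\label{eq:main}
w(Q)\le 2V+(k-2)\,w(\A\setminus Q).
\end{equation}
If $\J$ fits, we take $Q=\J$ and get $\OPT\le w(\J)\le2V$. We may thus assume that the set $O$ of jobs covered in an optimal profile has at most $n-1$ elements.

Let $Q$ consist of the four heaviest jobs of $O$, or of all of $O$ if $|O|<4$. Then $Q$ fits, and we show that $w(Q)\le2V$. If $Q$ has at most two uncovered jobs, this follows from~\eqref{eq:main}. Otherwise, take three uncovered jobs $a,b,c\in Q$ with $p_a\le p_b\le p_c$, and let $d$ be the remaining job of $Q$, if there is one. Since
\[
2p_a+p_c\le p(Q)\le T\qquad\text{and}\qquad 2p_b+p_d\le p(Q)\le T,
\]
Claim~\ref{cl:side} gives $w_a+w_c\le V$ and $w_b+w_d\le V$. If there is no job $d$, we use $w_b\le V$ in place of the second inequality. Hence $w(Q)\le 2V$, and by the choice of $Q$,
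\[
\OPT=w(O)\le\max\Big\{1,\frac{|O|}{4}\Big\}\,w(Q)\le\max\Big\{2,\frac{n-1}{2}\Big\}\,V.\qedhere
\]
\end{proof}

The instances of \cite[Theorem~5.9]{RST26} show that the bound cannot be improved.

\begin{theorem}[\cite{RST26}]\label{th:tight}
With lexicographic tie-breaking, for every $n\ge2$ some game $G\in\G_{single}$ with $n$ jobs has $\PoA(G)=\max\{2,(n-1)/2\}$.
\end{theorem}
\begin{proof}
For $n\le5$, use Example~\ref{ex:two}. For $n\ge6$, let $T=n-1$, give job $1$ length $T$ and weight $2$, and place $n-1$ jobs of length $1$ and weight $1$ in $[0,1)$. After any single move, a compatible set contains at most two unit jobs, so the machine still chooses $\{1\}$. This is an NE of profit $2$. Placing the unit jobs side by side gives profit $n-1$.
\end{proof}

\subsection{Weight Proportional to Length}

Claims~\ref{cl:side} and~\ref{cl:windows} and inequality~\eqref{eq:main} hold for every NE of every game in $\G_{single}$. They also determine the price of anarchy when weights equal lengths.

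\begin{theorem}\label{th:prop}
For every tie-breaking rule, $\PoA(\G_{prop}\cap\G_{single})=5/2$.
\end{theorem}
\begin{proof}
Fix an NE, and define $\A$, $V$ and $O$ as above. Now $p(\A)=V$ and $\OPT\le T$. If $O$ has at most two uncovered jobs, then $\OPT\le2V$ by~\eqref{eq:main}. Otherwise, take three uncovered jobs $a,b,c\in O$ with $0<p_a\le p_b\le p_c$. As $2p_a+p_c\le T$, Claim~\ref{cl:side} gives $p_a+p_c\le V$, so $p_a\le V/2$. Claim~\ref{cl:windows}, applied to $S=\A$ and $k=\lfloor (T-V)/p_a\rfloor$ copies of $a$, gives $kp_a\le V$. Therefore
\[
\OPT\le T<V+(k+1)p_a\le 2V+p_a\le\tfrac52V .
\]

For the lower bound, let $T=5$ and $0<\epsilon<\frac12$. Place five jobs of length $1$ in $[2,3)$, and two long jobs, each of length $1+3\epsilon$, in
\[
[1-2\epsilon,\,2+\epsilon)\qquad\text{and}\qquad[3-\epsilon,\,4+2\epsilon).
\]
The long jobs form the only compatible pair, and the machine covers them for a profit of $2+6\epsilon$. They leave three gaps of length $1-2\epsilon$, so a unit job overlaps a long job wherever it moves. After the move, a compatible set containing this unit job thus has at most one other member, and weighs at most $2+3\epsilon$. The job stays uncovered, so the profile is an NE. Placing the unit jobs side by side gives profit $5$, and $5/(2+6\epsilon)$ tends to $5/2$ as $\epsilon\to0$.
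\end{proof}

\section{Conclusion and Directions for Future Work}

With one job per color, a set of jobs that fits weighs at most twice the profit of an equilibrium if it contains all the covered jobs, or if it has at most four members. These two facts give the tight bound $\max\{2,(n-1)/2\}$ of~\cite{RST26}. The claims behind them also give the exact value $5/2$ when weights equal lengths.

Both claims use the freedom of a job to move anywhere in $[0,T)$ on a single machine. It would be interesting to find counterparts for two extensions proposed in~\cite{RST26}: jobs with release times and due dates, and parallel machines.

\end{document}
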